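# The Exact Rényi Differential Privacy of the Shuffle Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle Gaussian mechanism, each of $n$ clients adds Gaussian noise to a number in $[0,1]$, and a shuffler releases the reports in random order. Liew, Hasegawa and Takahashi computed its Rényi divergence for one pair of adjacent datasets and left the worst case open. We prove that their pair is the worst case for every number of clients, every noise level and every integer Rényi order. Their lower bound is therefore the exact Rényi differential privacy of the mechanism. We also obtain the exact Rényi differential privacy of shuffled check-in with Gaussian noise on binary inputs, at every check-in rate. A main tool is an inequality for Gaussian mixtures: the divergence between $U+Z$ and $V+Z$ is at most that between $U-V+Z$ and $Z$.

## 1 Introduction

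The shuffle model of differential privacy (DP) asks clients to trust one simple operation, a random permutation of their locally randomized reports [6, 10]. The permutation amplifies privacy, but a deployment can use only as much amplification as its accountant can prove.

For randomizers that satisfy pure local DP, nearly optimal accountants are known [11, 12]. Gaussian noise does not satisfy pure local DP, and it has been a recognized difficulty since the early work on shuffling [2, 15].

In their study of shuffled check-in, Liew, Hasegawa and Takahashi [16] bounded the Rényi differential privacy (RDP) of the shuffle Gaussian mechanism from both sides. Their upper bound passes through approximate local DP. Their lower bound evaluates the divergence for the scalar datasets $(1,0,\dots,0)$ and $(0,\dots,0)$. A gap remained, and they asked for the supremum over all adjacent datasets.

The obstacle is that the other $n-1$ records, which we call the *background*, are arbitrary. Each output distribution is then a mixture of up to $n!$ Gaussians, and the likelihood ratio is a ratio of permanents. Our question is: *which adjacent datasets are easiest to distinguish after shuffling, and exactly how much do they reveal?*

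### 1.1 Our contribution

Our main result, Theorem 2, is that for inputs in $[0,1]$ and noise variance $\sigma^2$, the RDP at every integer order $\lambda\ge2$ equals

$$
\epsilon(\lambda)=\frac1{\lambda-1}\log\Bigg(\frac{e^{-\lambda/2\sigma^2}}{n^\lambda}\sum_{k_1+\dots+k_n=\lambda}\binom{\lambda}{k_1,\dots,k_n}e^{\sum_i k_i^2/2\sigma^2}\Bigg).\tag{1}
$$

- *The exact worst case.* Equation (1) is the lower bound of [16, Theorem 3]. We prove that it is also an upper bound, with no error term and no condition on $n$ or $\sigma$. This solves the open problem of [16] in the scalar setting of that theorem.
- *An inequality for two Gaussian mixtures.* The divergence between a Gaussian mixture and a single Gaussian has a simple moment formula. Theorem 1 extends it, as an upper bound, to two mixtures in any dimension.
- *Shuffled check-in.* Theorem 3 gives the exact RDP of the check-in protocol for binary inputs. For inputs in $[0,1]$, Theorem 2 turns the subsampling estimate of [16, Theorem 5] into a worst-case guarantee.

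### 1.2 Related work in privacy accounting

The closest work after [16] is that of Takagi and Liew [21]. They analyze the privacy blanket of [2] without assuming pure local DP, with Gaussian noise on $[0,1]$ as a main example. They obtain upper and lower bounds on the $(\epsilon,\delta)$ curve, whose leading constants differ for Gaussian noise even as $n\to\infty$. We work with RDP and obtain equality at every $n$.

The extremal pair in Theorem 2 also governs random allocation, or balls-and-bins sampling [8, 13]. There each record is placed independently, so one can condition on the positions of the background. Under shuffling, this conditioning reveals the position of the differing record. Chua et al. [7] showed that the distinction matters for DP-SGD.

Our proofs use several known ideas. The moment formula is the one behind the Ingster–Suslina method [14]. The convexity in Lemma 2 comes from Auffinger and Chen [1] and Chen [5]; the case of Theorem 1 with $U$ constant follows directly from [5]. Averaging likelihood ratios over independent groups is in the spirit of Stam's inequality [19]. The relay in Appendix B.2 is weighted reservoir sampling [4]. The reverse subsampling step in Theorem 3 follows Steinke [20].

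## 2 Problem Setup and Preliminaries

**Problem setup.** A dataset is $D=(x_1,\dots,x_n)\in[0,1]^n$. Two datasets are adjacent if one record is replaced. The mechanism $\mathcal M(D)$ outputs the numbers $x_i+\sigma Z_i$ in uniformly random order. Throughout, $Z$ is a standard Gaussian vector independent of all other randomness.

For positive densities $P,Q$ and an integer $k\ge0$, write

$$\Phi_k(P\|Q)=\int P^kQ^{1-k}.$$

We use the same notation for random vectors with these densities. The functional $\Phi_k$ is jointly convex and does not increase under post-processing, and $\Phi_0=\Phi_1=1$.

**Definition 1 (RDP [18]).** The RDP of a mechanism at order $\lambda$ is the supremum of $\frac1{\lambda-1}\log\Phi_\lambda(\mathcal M(D)\|\mathcal M(D'))$ over ordered adjacent pairs $D,D'$.

Let $\ell_j(t)=\exp(\sqrt t Z_j-t/2)$, and define

$$C_k(t,n)=\mathbb E\Big(\frac1n\sum_{j=1}^n\ell_j(t)\Big)^k.$$

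The likelihood ratio of $\mathcal M(1,0,\dots,0)$ to $\mathcal M(0,\dots,0)$ is this average with $t=\sigma^{-2}$. Since $\mathbb E\,\ell_j(t)^k=e^{\binom k2t}$, the expression inside the logarithm in (1) is $C_\lambda(\sigma^{-2},n)$. Appendix A contains further preliminaries.

## 3 Shuffle Gaussian Mechanism

We first treat binary inputs, where the argument is short, and then state the general result. Full proofs are in Appendix B.

### 3.1 First-cut privacy analysis

For a bounded random vector $U$ with independent copies $U_1,\dots,U_k$, a Gaussian integral gives

$$M_k(U):=\mathbb E\exp\Big(\sum_{i<i'}\langle U_i,U_{i'}\rangle\Big)=\Phi_k(U+Z\|Z).$$

The next theorem allows a mixture in the second argument.

**Theorem 1 (Two-mixture inequality).** *For independent bounded random vectors $U,V$ and every integer $k\ge2$,*

$$\Phi_k(U+Z\|V+Z)\le M_k(U-V).$$

Suppose that all records are bits, and put $t=\sigma^{-2}$. By symmetry, the differing record is $1$ in $D$ and $0$ in $D'$. Divide $D'$ into the $a$ background zeros and the other $n-a$ records, and shuffle the two groups separately. Changing a zero to a one in either group produces $D$, up to order. If we choose the first group with probability $a/n$, post-processing gives

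$$\Phi_\lambda(\mathcal M(D)\|\mathcal M(D'))\le\mathbb E\Big(\frac anL_1+\frac{n-a}nL_2\Big)^\lambda,$$

where $L_1,L_2$ are the independent likelihood ratios of the groups. We have $\mathbb EL_1^k=C_k(t,a)$. The changed second group is constant, so Theorem 1 gives $\mathbb EL_2^k\le C_k(t,n-a)$. The binomial theorem now bounds the right side by $C_\lambda(t,n)$.

**Remark 1.** The conclusion depends on the noise. Under randomized response with flip probability $p<1/2$, the sum of the reports has variance $np(1-p)$ on every binary dataset. By Cauchy–Schwarz, every distinct adjacent pair has $\Phi_2\ge1+(1-2p)^2/(np(1-p))$. Equality holds for $(1,0,\dots,0)$ against $(0,\dots,0)$. So at order 2, the worst pair for Gaussian noise is the *best* pair for randomized response.

### 3.2 Rényi privacy analysis

**Theorem 2 (Exact shuffle Gaussian RDP).** *Let $n\ge1$ and $\sigma>0$, and let $\lambda\ge2$ be an integer. For all adjacent $D,D'\in[0,1]^n$,*

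$$\Phi_\lambda(\mathcal M(D)\|\mathcal M(D'))\le C_\lambda(\sigma^{-2},n).$$

*Equality holds for $D=(1,0,\dots,0)$ and $D'=(0,\dots,0)$. Hence the RDP of $\mathcal M$ is given by (1).*

**Remark 2.** The binary argument uses the fact that the differing record can be exchanged with an equal record. For real inputs, all records may be distinct. We instead pass the change along a random chain of records, so that every position moves by the same amount on average. Induction on $n$ combines these chains with the two-group argument.

**Corollary 1 (Exact composition).** *Suppose each client answers $T$ adaptively chosen queries with values in $[0,1]^d$, and each coordinate of each round is noised and shuffled separately. The worst-case RDP at integer order $\lambda$ is exactly $Td\,\epsilon(\lambda)$.*

The upper bound is adaptive composition [18]. It is attained by using the extremal pair in every coordinate and round.

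## 4 Shuffled Check-in

In shuffled check-in [16], each client participates independently with probability $\gamma$. The shuffler releases the noisy reports of the participants.

**Theorem 3 (Exact check-in RDP for binary inputs).** *For inputs in $\{0,1\}$, all $n,\sigma,\gamma$, and every integer $\lambda\ge2$, the RDP of shuffled check-in with Gaussian noise equals*

$$\frac1{\lambda-1}\log\mathbb E\Big(1+\frac1n\sum_{j=1}^nI_j\big(\ell_j(\sigma^{-2})-1\big)\Big)^\lambda,$$

*where the $I_j$ are independent $\mathrm{Bern}(\gamma)$ variables.*

At order 2 this is $\log(1+\gamma(e^{1/\sigma^2}-1)/n)$. By joint convexity, the theorem also covers inputs in $[0,1]$ that are randomly rounded to bits before the noise is added.

## 5 Discussions

**Evaluating the formula.** The number $C_\lambda(t,n)/\lambda!$ is the coefficient of $w^\lambda$ in

$$\Big(\sum_{k=0}^\lambda e^{\binom k2t}\frac{(w/n)^k}{k!}\Big)^n.$$

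Repeated squaring computes it in $O(\lambda^2\log n)$ arithmetic operations. For fixed $\lambda$ and $\sigma$, equation (2) below gives

$$\epsilon(\lambda)=\frac{\lambda(e^{1/\sigma^2}-1)}{2n}+O(n^{-2}).$$

**Subsampling real inputs.** Theorem 5 of [16] inserts (1) into the subsampling theorem of Wang, Balle and Kasiviswanathan [22]. That theorem requires a worst-case RDP bound at integer orders, so the result could only be read as an optimistic estimate. Theorem 2 supplies the missing hypothesis for scalar inputs. Averaging over the number of participants then gives a valid check-in guarantee without rounding.

## 6 Conclusion

We have determined the RDP of the scalar shuffle Gaussian mechanism at all integer orders, and that of shuffled check-in on binary inputs.

Our proof uses the order of the real line, so it does not cover vectors in a Euclidean ball that are shuffled as whole messages. It also does not determine the exact RDP at non-integer orders, the exact $(\epsilon,\delta)$ curve, or the exact check-in RDP for unrounded real inputs. Theorem 1 holds in every dimension and may help with the vector case.

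## A More on Preliminaries

Write $m(t)=e^t-1$, and note that $m(t)/t$ is increasing. The standard basis vectors are $\mathbf e_j$, and $B$ is a standard Brownian motion.

### A.1 Moments of lognormal averages

For a probability vector $p$ and nonnegative numbers $\mathbf t=(t_j)$, let

$$F_k(p,\mathbf t)=\mathbb E\Big(\sum_jp_j\ell_j(t_j)\Big)^k.$$

We write $F_k(p,t)$ when all $t_j=t$. If $J_1,\dots,J_k$ are independent with law $p$, then

$$F_k(p,\mathbf t)=\mathbb E\prod_{i<i'}\big(1+m(t_{J_i})\mathbf 1[J_i=J_{i'}]\big)=\sum_G\prod_H\sum_jp_j^{v(H)}m(t_j)^{e(H)}.\tag{2}$$

Here $G$ ranges over graphs on $\{1,\dots,k\}$. The product is over the connected components $H$ of $G$, which have $v(H)$ vertices and $e(H)$ edges.

**Lemma 1 (Comparison).**

*(a) If $t_j\le t$ and $p_jm(t_j)\le m(t)/n$ for all $j$, then $F_k(p,\mathbf t)\le C_k(t,n)$. Given the first condition, the second follows from $p_jt_j\le t/n$.*

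*(b) If a random vector $\xi\ge0$ has $\|\xi\|_1\le\Delta$ and $\mathbb E\xi_j\le\Delta/n$ for all $j$, then $M_k(\xi)\le C_k(\Delta^2,n)$.*

*Proof.* (a) A component has $e\ge v-1$. Its factor in (2) is therefore at most $m(t)^en^{1-v}$, which is its factor in $C_k(t,n)$.

(b) Given $\xi$, let $\xi'=\Delta\mathbf e_j$ with probability $\xi_j/\Delta$, and let $\xi'=0$ otherwise. Then $\mathbb E[\xi'\mid\xi]=\xi$, so $M_k(\xi)\le M_k(\xi')$ by Jensen's inequality. Apply (a), treating the outcome $0$ as an extra index with $t_j=0$. ∎

### A.2 Gaussian convexity

Let $\mathcal E_u(y)=\exp(\langle u,y\rangle-|u|^2/2)$. For a bounded random vector $V$, the density of $V+Z$ relative to $Z$ is $W_V(y)=\mathbb E\,\mathcal E_V(y)$. Completing the square gives, for $f\ge0$,

$$\mathbb E\Big[f(Z)\prod_{i=1}^k\mathcal E_{u_i}(Z)\Big]=e^{\sum_{i<i'}\langle u_i,u_{i'}\rangle}\,\mathbb Ef\Big(Z+\sum_iu_i\Big).\tag{3}$$

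**Lemma 2.** *Let $\kappa=\frac12\log M_2(V)$. For every vector $\zeta$, every $k\ge2$ and every $\nu\ge0$,*

*(a) $\mathbb E\,W_V(Z+\zeta)^{1-k}\le\mathbb E\,W_V\big(Z-\frac{k-1}k\zeta\big)^k$;*

*(b) $\mathbb E\,W_V(Z+\z)^{-\nu}\le\exp\big(\nu(\nu+1)\kappa-\nu\langle\mathbb EV,\zeta\rangle\big)$.*

*Proof.* The function $f=\log W_V$ is smooth, convex and Lipschitz. Hence

$$\Psi(s,\zeta)=s^{-1}\log\mathbb Ee^{sf(Z+\zeta)}$$

extends smoothly across $s=0$. We first show that $\Psi$ is jointly convex, following [1, 5].

For smooth Lipschitz $g$, the variational formula of [3, 9] states that

$$\log\mathbb Ee^{g(B_1)}=\sup_u\mathbb E\Big[g\Big(B_1+\int_0^1u\Big)-\frac12\int_0^1|u|^2\Big],$$

where $u$ ranges over bounded progressively measurable processes. For $s>0$, it gives

$$\Psi(s,\zeta)=\sup_u\mathbb E\Big[f\Big(\zeta+B_1+s\int u\Big)-\frac s2\int|u|^2\Big],$$

which is a supremum of convex functions of $(s,\zeta)$. For $s<0$, it gives

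$$\Psi(s,\zeta)=\inf_u\mathbb E\Big[f\Big(\zeta+B_1+\int u\Big)+\frac1{2|s|}\int|u|^2\Big].$$

This objective is jointly convex in $(s,\zeta,u)$, so its infimum is convex. The Hessian of $\Psi$ is thus positive semidefinite for $s\ne0$, and everywhere by continuity.

We have $\Psi(1,\zeta)=\log\mathbb Ee^{\langle V,\zeta\rangle}$, so $\Psi(1,0)=0$. The point $(1,0)$ is the average of $(1-k,\zeta)$ and $(k,-\frac{k-1}k\zeta)$ with weights proportional to $k-1$ and $k$. Convexity gives (a).

For (b), note that $\nabla_\zeta\Psi(1,0)=\mathbb EV$ and $\partial_s\Psi(1,0)\le\Psi(2,0)=\kappa$. The tangent plane at $(1,0)$ gives $\Psi(-\nu,\zeta)\ge\langle\mathbb EV,\zeta\rangle-(\nu+1)\kappa$. ∎

Combining (b) with (3), if $\langle\mathbb EV,U\rangle\ge c$ almost surely, then

$$\mathbb E\big[W_U(Z)^kW_V(Z)^{-\nu}\big]\le M_k(U)\,e^{\nu(\nu+1)\kappa-\nu kc}.\tag{4}$$

### A.3 Locating a hidden coordinate

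**Lemma 3.** *Let $J$ have law $\rho$ on $l$ points. Let $\rho(T)$ be its posterior after observing $(u\mathbf e_J+B_u)_{0\le u\le T}$. Then*

$$\mathbb EF_k(\rho(T),t)\le e^{-\binom k2T/l}F_k(\rho,t+T).$$

*Proof.* The filtering equation [17, Chapter 9] is $d\rho_j=\rho_j\langle\mathbf e_j-\rho,d\widetilde B\rangle$, where $\widetilde B$ is a Brownian motion.

Write $F_k(\rho,t')=\sum_{\mathbf j}a_{\mathbf j}$, summed over $k$-tuples, with $a_{\mathbf j}=e^{t'N(\mathbf j)}\prod_i\rho_{j_i}$. Here $N(\mathbf j)$ counts the pairs of equal entries. By Itô's formula, the drift of $\prod_i\rho_{j_i}$ is this product times

$$\sum_{i<i'}\langle\mathbf e_{j_i}-\rho,\mathbf e_{j_{i'}}-\rho\rangle=N(\mathbf j)-(k-1)\sum_i\rho_{j_i}+\binom k2|\rho|^2.$$

Chebyshev's sum inequality gives $\sum_j\rho_j^{v+1}\ge|\rho|^2\sum_j\rho_j^v$ for $v\ge1$. Apply this to the component of vertex $i$ in the expansion (2). It yields

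$$\sum_{\mathbf j}a_{\mathbf j}\rho_{j_i}\ge|\rho|^2F_k(\rho,t').$$

Now differentiate $\varphi(u)=\mathbb EF_k(\rho(u),t+T-u)$. The terms containing $N(\mathbf j)$ cancel. Since $|\rho|^2\ge1/l$, we get $\varphi'\le-\binom k2\varphi/l$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Fix $u_1,\dots,u_k$ and put $\zeta=\sum_iu_i$. Convexity of $\log W_V$ gives

$$W_V\Big(Z-\frac{k-1}k\zeta\Big)^k\le\prod_iW_V(Z-\zeta+u_i).$$

The expectation of the right side is

$$\mathbb E\exp\Big(\sum_{i<i'}\langle V_i,V_{i'}\rangle-\sum_{i\ne i'}\langle V_i,u_{i'}\rangle\Big).$$

By (3) and Lemma 2(a), it follows that

$$\mathbb E\Big[W_V(Z)^{1-k}\prod_i\mathcal E_{u_i}(Z)\Big]\le\mathbb E\exp\Big(\sum_{i<i'}\langle u_i-V_i,u_{i'}-V_{i'}\rangle\Big).\tag{5}$$

Average over independent $u_i$ distributed as $U$. ∎

### B.2 Two constructions

Rescale so that the noise has variance 1 and the records lie in $[0,\Delta]$, where $\Delta=1/\sigma$.

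An *arrangement* of a multiset is a random vector that is always an ordering of that multiset. If $U$ is an arrangement of $D$, then shuffling $U+Z$ gives $\mathcal M(D)$. We may therefore bound the divergence using any arrangements of the two datasets.

**The relay.** Take levels $0=h_1\le\dots\le h_l\le\Delta$ and a positive probability vector $p$. Toss independent coins, where coin $j$ shows heads with probability $\beta_j=p_j/(p_1+\dots+p_j)$. Let $J(h)$ be the largest $j$ with $h_j\le h$ whose coin shows heads. Then

$$\Pr[J(h)=j]=\frac{p_j}{\sum_{i:h_i\le h}p_i}\qquad(h\ge h_j).$$

Define

$$\omega(y)=\int_0^y\mathbf e_{J(h)}\,dh.$$

Adding $\omega(y)$ to $(h_1,\dots,h_l)$ raises each selected record below $y$ to the next selected level, and raises the last one to $y$. The result is an arrangement of $\{y,h_2,\dots,h_l\}$.

Call the relay *balanced on $[0,\Delta]$* if $\mathbb E\omega_j(\Delta)=\Delta/l$ for every $j$. A balanced relay exists whenever

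$$h_j<(j-1)\Delta/l\qquad(2\le j\le l).\tag{6}$$

To see this, take $\beta_j=(\Delta/l)/(j\Delta/l-h_j)$. Let $H_j$ be the expected level of the first head after coin $j$, counting $\Delta$ if there is none. Then $H_l=\Delta$ and $H_{j-1}=H_j-\beta_j(H_j-h_j)$. Hence $H_j=j\Delta/l$, and $\mathbb E\omega_j(\Delta)=\beta_j(H_j-h_j)=\Delta/l$.

**Lemma 4 (Privacy of a relay).** *Let $0\le y<y'\le\Delta$. Let $q$ be the law of $J(h)$ for an independent uniform $h\in[y,\Delta]$. Put*

$$t_j=\Delta\big(\Delta-\min(h_j,y)\big),\qquad g=\Delta(y-h_l)_+/l.$$

*In either order, $\Phi_k$ between $\omega(y)+Z$ and $\omega(y')+Z$ is at most $e^{-\binom k2g}F_k(q,\mathbf t)$. If the relay is balanced on $[0,\Delta]$, then $F_k(q,\mathbf t)\le C_k(\Delta^2,l)$.*

*Proof.* Reveal the path $\omega(h)+\Delta^{-1/2}B_h$ for $h\le y$. Also reveal a remainder, which is $\sqrt{1-y/\Delta}\,Z$ under one hypothesis and

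$$\omega(y')-\omega(y)+\sqrt{1-y/\Delta}\,Z$$

under the other. The endpoint of the path plus the remainder has the original distribution.

The path has the same law under both hypotheses. Condition on it and apply Theorem 1 to the remainder. In either order, the conditional $\Phi_k$ is at most the conditional $M_k$ of

$$\frac{\omega(y')-\omega(y)}{\sqrt{1-y/\Delta}}.$$

This bound increases if we replace $y'$ by $\Delta$. The vector is then the average of $\sqrt t\,\mathbf e_{J(h)}$ over $h\in[y,\Delta]$, where $t=\Delta(\Delta-y)$. By Jensen's inequality, the original $\Phi_k$ is at most $\mathbb EF_k(w,t)$, where $w$ is the conditional law of $J(h)$ for uniform $h\in[y,\Delta]$.

Let $\rho(h)$ be the posterior of $J(h)$ given the path up to level $h\le y$. We claim that for all $k$ and $t'\ge0$,

$$\mathbb EF_k(\rho(h),t')\le F_k\Big(\mathbb E\rho(h),\big(t'+\Delta(h-h_j)_+\big)_j\Big).\tag{7}$$

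Proceed upward from level 0, where the claim is trivial.

- Between coins, $J$ is constant. Lemma 3 preserves (7), with $T$ equal to $\Delta$ times the length of the interval.
- At coin $j$, the posterior becomes $(1-\beta_j)\rho+\beta_j\mathbf e_j$. The binomial theorem preserves (7), because (7) holds at every order.

The vector $w$ is a deterministic multiple of $\rho(y)$ plus a deterministic vector supported on $\{j:h_j>y\}$. One more binomial expansion gives $\mathbb EF_k(w,t)\le F_k(q,\mathbf t)$. If $y>h_l$, then $w=\rho(y)$, and Lemma 3 on the final interval supplies the factor $e^{-\binom k2g}$.

Finally, $\Pr[J(h)=j]$ is nonincreasing on $[h_j,\Delta]$. Thus $q_j(\Delta-\min(h_j,y))\le\mathbb E\omega_j(\Delta)$. For a balanced relay this gives $q_jt_j\le\Delta^2/l$, and Lemma 1(a) applies. ∎

**Splitting into two groups.** Let the differing record be $x$ in $D$ and $x'$ in $D'$, and write $\Phi=\Phi_\lambda(\mathcal M(D)\|\mathcal M(D'))$. Partition the background into $S_1$ and $S_2$, of sizes $K-1$ and $n-K\ge1$. Choose $z\in S_2$.

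For $y\in\{x,x',z\}$, let $N_y$ be the density of an arrangement of $S_1\cup\{y\}$ plus $Z$. From now on, $r=\lambda-k$. Define

$$A_k=\int N_x^kN_z^rN_{x'}^{1-\lambda},\qquad G_r=\Phi_r\big(\mathcal M(S_2')\,\|\,\mathcal M(S_2)\big),$$

where $S_2'$ is $S_2$ with $z$ replaced by $x$.

**Lemma 5 (Splitting).** *Let $\vartheta\in[0,1]$ and $\tau>0$. If $A_k\le\tau^{\vartheta\lambda-k}\widehat A_k$ for $0\le k\le\lambda$, then*

$$\Phi\le\sum_{k=0}^\lambda\binom\lambda k\vartheta^k(1-\vartheta)^r\widehat A_kG_r.\tag{8}$$

*Proof.* Shuffling $N_{x'}\otimes\mathcal M(S_2)$ gives $\mathcal M(D')$. For any $\alpha\in[0,1]$, shuffling

$$\alpha N_x\otimes\mathcal M(S_2)+(1-\alpha)N_z\otimes\mathcal M(S_2')$$

gives $\mathcal M(D)$. Hence $\Phi\le\sum_k\binom\lambda k\alpha^k(1-\alpha)^rA_kG_r$. Take $\alpha=\vartheta\tau/(1-\vartheta+\vartheta\tau)$ and use $\tau^\vartheta\le1-\vartheta+\vartheta\tau$. ∎

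### B.3 Proof of Theorem 2

We prove $\Phi\le C_\lambda(\Delta^2,n)$ by induction on $n$, for all $\Delta$ and $\lambda$ together. For $n=1$, we have $\Phi=e^{\binom\lambda2(x-x')^2}$.

Let $n\ge2$. After reflecting and translating, assume that $x'<x$ and that the smallest record of $D'$ is $0$. Write the background as $z_1\le\dots\le z_{n-1}$.

Deleting background records can only increase $\Phi$, because their reports can be added by post-processing. Suppose a nonempty deletion leaves $n'$ clients whose values, including $x$ and $x'$, lie in an interval of length $R\le\Delta$. If $m(R^2)/n'\le m(\Delta^2)/n$, induction and Lemma 1(a) finish the proof. We may therefore assume that every such deletion satisfies

$$\frac{n'}n<\frac{m(R^2)}{m(\Delta^2)}\le\frac R\Delta.\tag{9}$$

#### Case 1: $x'=0$

Suppose $z_j>j\Delta/n$ for all $j$. Then the reflected levels $0,\Delta-z_{n-1},\dots,\Delta-z_1$ satisfy (6), and Lemma 4 finishes the proof.

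Otherwise, let $K$ be the first index with $z_K\le K\Delta/n$. Put $z=z_K$ and $L=K\Delta/n$. We have $z<x$, since otherwise deleting $z_K,\dots,z_{n-1}$ would violate (9).

Split with $S_1=\{z_1,\dots,z_{K-1}\}$ and this $z$. The levels $0,L-z_{K-1},\dots,L-z_1$ admit a relay $\omega$ balanced on $[0,L]$. Its first coordinate satisfies $\omega_1(L)\ge L-z$. Relative to the vector $(L,z_{K-1},\dots,z_1)$, use the arrangements

$$-\omega(L)\ \text{ for }x',\qquad(x-L)\mathbf e_1\ \text{ for }x,\qquad(z-L)\mathbf e_1\ \text{ for }z.$$

Let $\vartheta=(L-z)/(\Delta-z)$. Define a nonnegative random vector in $\mathbb R^K\times\mathbb R^{n-K}$ by

$$\xi=\begin{cases}\big(\omega(L)+(x-L)\mathbf e_1,\ 0\big)&\text{with probability }\vartheta,\\ \big(\omega(L)+(z-L)\mathbf e_1,\ (\Delta-z)\mathbf e_I\big)&\text{otherwise,}\end{cases}$$

where $I$ is uniform and all choices are independent.

Apply Lemma 5 with $\tau=1$, and bound $A_k$ by (5). By induction, $G_r\le C_r((\Delta-z)^2,n-K)$. The resulting sum in (8) is exactly $M_\lambda(\xi)$.

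We have $\|\xi\|_1\le\Delta$. The first coordinate has mean

$$\Delta/n+z-L+\vartheta(x-z)\le\Delta/n,$$

and every other coordinate has mean $\Delta/n$. Lemma 1(b) completes this case.

#### Setup for $x'>0$

Put $b=x'$. Let $l\ge1$ be the number of background records below $b$, and let $\theta=l/n$. Now $z_1=0$. Applying (9) to deletions of the lowest records gives

$$z_j<\frac{(j-1)\Delta}n\quad(2\le j\le l),\qquad b<\theta\Delta,\qquad1-\theta<\frac{m((\Delta-b)^2)}{m(\Delta^2)}.\tag{10}$$

In both remaining cases we use the inductive bound $G_r\le C_r(\Delta^2,n-K)$.

#### Case 2: $m(b^2)\le2\theta b\Delta$

Let $K$ be the smallest minimizer of $(b-z_{l+1-K})/K$ over $1\le K\le l$. Put

$$z=z_{l+1-K},\qquad d=b-z,\qquad a=x-z.$$

Then $d/K\le b/l$. Split with $S_1=\{z_{l+2-K},\dots,z_l\}$ and this $z$.

By the choice of $K$, the levels $h_j=z_{l-K+j}-z$ satisfy $h_j<(j-1)d/K$ for $j\ge2$. They therefore admit a relay balanced on $[0,d]$ and another balanced on $[0,a]$. Let $V$ and $U$ be their respective final displacements. Relative to $(z_{l+1-K},\dots,z_l)$, use $V$, $U$ and $0$ as the arrangements for $x'$, $x$ and $z$.

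We have $\langle\mathbb EV,U\rangle=ad/K$. By (4) and Lemma 1(b),

$$A_k\le C_k(a^2,K)\exp\big((\lambda-1)(\lambda\kappa-kad/K)\big),$$

where

$$\kappa\le\frac{m(d^2)}{2K}\le\frac{m(b^2)\,d}{2bl}\le\frac{d\Delta}n.$$

Set $\vartheta=K\Delta/(na)$. Then $\vartheta\ge K/n$, and (9) applied to the deletion of $S_2$ gives $\vartheta<1$. Since $\kappa\le\vartheta ad/K$, Lemma 5 applies with $\widehat A_k=C_k(a^2,K)$ and $\log\tau=(\lambda-1)ad/K$.

The sum in (8) is at most a value of $F_\lambda$ with

- $K$ weights $\vartheta/K$, each with parameter $a^2$;
- $n-K$ weights $(1-\vartheta)/(n-K)$, each with parameter $\Delta^2$.

Each weight times its parameter is at most $\Delta^2/n$. Lemma 1(a) completes this case.

#### Case 3: $m(b^2)>2\theta b\Delta$

Put $s=b^2$ and $v=b(\Delta-b)$, so that $b\Delta=s+v$.

*Step 1: few records lie above $b/2$.* Suppose that $\sum_{j\le l}e^{\Delta z_j}\ge n$. Keep only the background records $z_2,\dots,z_l$. Use the relay on $z_1,\dots,z_l$ with $p_j\propto e^{\Delta z_j}$. In Lemma 4 we then have $q=p$ and

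$$p_j\,m(\Delta^2-\Delta z_j)\le m(\Delta^2)/n,$$

so Lemma 1(a) finishes the proof.

We may thus assume $\sum_{j\le l}(e^{\Delta z_j}-1)<n-l$. Let $K\ge1$ count the background records that are at most $b/2$, and put $\vartheta=K/n$. Then $(l-K)(e^{b\Delta/2}-1)<n-l$, which gives

$$1-\vartheta\le\frac{1-\theta}{1-e^{-(s+v)/2}}.\tag{11}$$

*Step 2: interpolation.* Split with $S_1=\{z_2,\dots,z_K\}$ and $z=z_1=0$. By (10), the levels $z_1,\dots,z_K$ admit a relay balanced on $[0,\Delta]$. Use the displacements $V=\omega(b)$, $U=\omega(x)$ and $0$ for $x'$, $x$ and $z$.

Put $g=b\Delta/(2K)$ and $c_k=C_k(\Delta^2,K)$. We have $0\le\langle V_1,V_2\rangle\le s$ and $|\mathbb EV|^2\le b\Delta/K$. Therefore

$$\kappa=\tfrac12\log M_2(V)\le\frac{m(s)}{2s}|\mathbb EV|^2\le\frac{g\,m(s)}s.$$

The function $a_k(\nu)=\mathbb E[W_U(Z)^kW_V(Z)^{-\nu}]$ is log-convex, and $A_k=a_k(\lambda-1)$. Lemma 4 gives the first bound below. Inequality (4) and Lemma 1(b) give the second:

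$$a_k(k-1)\le c_ke^{-\binom k2g},\qquad a_k(\nu)\le c_ke^{\nu(\nu+1)\kappa}\quad(\nu\ge0).$$

For $1\le k\le\lambda-1$, interpolate between $k-1$ and $k+\lambda-2$, with weight $r/(\lambda-1)$ on the latter. This yields

$$
\begin{aligned}
\log\frac{A_k}{c_k}&\le-\Big(1-\frac r{\lambda-1}\Big)\binom k2g+4r(\lambda-1)\kappa\\
&\le(\lambda-1)g\Big[r\Big(\frac{4m(s)}s+\frac32\Big)-\frac\lambda2\Big].
\end{aligned}
$$

The last line uses $\binom\lambda2-r(\lambda-1)\le\binom k2\le(\lambda-1)^2/2$. The final bound also holds for $k=\lambda$ and $k=0$, directly from the two bounds on $a_k$.

Take $\log\tau=(\lambda-1)g(4m(s)/s+3/2)$. Lemma 5 applies with $\widehat A_k=c_k$, provided that

$$(1-\vartheta)\Big(\frac{8m(s)}s+3\Big)\le1.\tag{12}$$

Since $\vartheta=K/n$, the binomial theorem then bounds (8) by $C_\lambda(\Delta^2,n)$.

*Step 3: verification of (12).* The case hypothesis and $b<\theta\Delta$ give $m(s)>2s$. Since $m(1.25)<2.5$, we have $s>1.25$.

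Next, $\Delta^2=s+2v+v^2/s$. Apply $m(t)\le te^t$ and $m(s+t)\ge e^tm(s)$ in (10) to get

$$1-\theta\le\frac{v^2e^{-2v}}{s\,m(s)}\le\frac{e^{-2}}{2s^2}<0.05.\tag{13}$$

By (11), (13) and $m(s)>2s$, it suffices to prove

$$9.5\,v^2e^{-2v}\le s^2\big(1-e^{-(s+v)/2}\big).$$

If $v\le0.4$, the left side is below $0.69$. The right side is at least $1.25^2(1-e^{-0.625})>0.72$.

If $v>0.4$, the case hypothesis and (13) give $m(s)>1.9(s+0.4)$. This inequality fails at $s=0$ and $s=1.5$, so convexity forces $s>1.5$. The right side is then at least $2.25(1-e^{-0.95})>1.37$. The left side is at most $9.5e^{-2}<1.29$.

This proves (12) and completes the induction. The equality case was computed in Section 2. ∎

### B.4 Proof of Theorem 3

Suppose that $\Phi_r(P\|Q)$ and $\Phi_r(Q\|P)$ are both at most $c_r$ for $0\le r\le\lambda$. For $q\in(0,1]$, put $\bar P=(1-q)Q+qP$. We first show that

$$\max\{\Phi_\lambda(\bar P\|Q),\Phi_\lambda(Q\|\bar P)\}\le\sum_r\binom\lambda rq^r(1-q)^{\lambda-r}c_r.\tag{14}$$

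Define

$$f_0(L)=(1-q+qL)^{1-\lambda},\qquad f_1(L)=(1-q+qL)^\lambda,\qquad f_2(L)=Lf_1(1/L).$$

With $L=P/Q$, the two quantities on the left of (14) are $\mathbb E_Qf_1$ and $\mathbb E_Qf_0$. The binomial theorem bounds $\mathbb E_Qf_1$ and $\mathbb E_Qf_2$ by the right side.

Put $c=\lambda(\lambda-1)q^2$. The inequality $1-q+qL\ge L^q$ gives

$$f_0''\le cL^{-(\lambda+1)q},\qquad f_1''\ge cL^{(\lambda-2)q},\qquad f_2''\ge cL^{-3-(\lambda-2)q}.$$

The first exponent lies between the other two. By the AM–GM inequality, $\mu f_1+(1-\mu)f_2-f_0$ is convex for some $\mu\in[0,1]$. It vanishes at $1=\mathbb E_QL$, so Jensen's inequality proves (14).

The output of check-in reveals the number $k$ of participants, and the law of $k$ does not depend on the data. Thus $\Phi_\lambda$ is the binomial average of its values conditional on $k$, as in [16, Theorem 2]. The case $k=0$ is trivial, and $k=n$ is Theorem 2.

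For $0<k<n$, choose $k-1$ background clients and one further stand-in uniformly at random. The differing client takes the stand-in's place with probability $q=k/n$. This produces a uniform set of $k$ participants.

By joint convexity, we may condition on the chosen background clients and the stand-in. The stand-in's bit equals the differing bit in one of the two datasets. So (14) applies, with $c_r=C_r(\sigma^{-2},k)$ from Theorem 2, and gives the bound

$$\mathbb E\Big(1+\frac1n\sum_{j=1}^k\big(\ell_j(\sigma^{-2})-1\big)\Big)^\lambda.$$

Averaging over $k\sim\mathrm{Bin}(n,\gamma)$ gives the stated formula. The pair $(1,0,\dots,0)$, $(0,\dots,0)$ attains the bound for every $k$. ∎
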